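\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Sample Complexity of Rank Estimation for Tensor Completion in the Tensor-Train Format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many random entries are needed to estimate the tensor-train rank of a tensor. For a well-conditioned $n\times n\times n$ tensor with bounded entries and rank at most $(k,k)$, observed at a constant signal-to-noise ratio, order $nk^{3/2}$ entries are necessary and sufficient to find the rank exactly. This is fewer than the $nk^2$ entries needed for completion and the $n^{3/2}k$ entries used by spectral methods. For any order and any mode sizes, the cost of choosing an adequate rank is shown to be, up to logarithmic factors, the geometric mean of the sizes of the two largest cores. No incoherence of the singular vectors is assumed. The results concern the number of samples and not the running time.
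\end{abstract}

\section{Introduction}
We study the choice of the rank in the \emph{low-rank tensor completion problem} (LRTCP), in which $A\in\R^{n_1\times\dots\times n_d}$, $d\ge2$, is approximated by solving
\begin{equation}\label{eq:lrtcp}
\min_{\rank X\le k}\ \frac12\sum_{s=1}^m\big(X(\omega_s)-y_s\big)^2 .
\end{equation}
The entries of $A$ are assumed to lie in $[-1,1]$. The \emph{samples} $(\omega_s,y_s)$ are independent and identically distributed (i.i.d.), the multi-index $\omega_s$ is uniform, and
\begin{equation}\label{eq:model}
y_s=A(\omega_s)+\xi_s,\quad \E[\xi_s\,|\,\omega_s]=0,\quad \E[\xi_s^2\,|\,\omega_s]\le1 .
\end{equation}
The law of the noise is otherwise unknown, and $\xi_s=0$ is allowed.

In \eqref{eq:lrtcp}, $\rank X$ is the \emph{tensor-train rank} (TT-rank) \cite{Ose}. Its $\mu$th component, $1\le\mu<d$, is the rank of the unfolding whose rows are indexed by the first $\mu$ modes. We set $k_0=k_d=1$ and assume $1\le k_\mu\le\min(k_{\mu-1}n_\mu,n_{\mu+1}k_{\mu+1})$, as holds for the rank of every nonzero tensor. A tensor of rank at most $k$ is a product of $d$ cores, and core $\mu$ has
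\[
D_\mu:=k_{\mu-1}n_\mu k_\mu
\]
entries. The two largest of $D_1,\dots,D_d$ are denoted by $D\ge D'$.

Usually, only a rough bound $k$ is available. One then wants to know $\rank A$ or, if $A$ is only approximately of low rank, which $r\le k$ are adequate. Vermeylen, Olikier, Absil, and Van Barel \cite{VOAV} proposed a method for $d=3$. They contract the residual with an outer core of a low-rank fit and count the large singular values of the resulting matrix. Their analysis concerns fully observed tensors, and their evidence for sampled tensors is numerical. They also point out that the minimal number of samples for completion is unknown. This leaves a basic question open: how many samples does rank estimation need, and is it easier than completion?

In this work, that question is answered. For well-conditioned $n\times n\times n$ tensors, the number of samples needed to find the rank exactly is, up to constant factors,
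\begin{equation}\label{eq:m0}
m_0:=n\sqrt{k_1k_2(k_1+k_2)}
\end{equation}
divided by the signal-to-noise ratio (Theorems~\ref{thm:exact} and~\ref{thm:exactlow}). For $k_1=k_2=k$, this is of order $nk^{3/2}$. For large $k$, so few samples do not in general allow any prediction of the missing entries that is appreciably better than zero. For every order and all mode sizes, finding the adequate ranks to accuracy $\varepsilon$ takes
\[
\varepsilon^{-2}\sqrt{DD'}
\]
samples, up to logarithmic factors (Theorems~\ref{thm:profile} and~\ref{thm:profilelow}), whereas the number of parameters is of order $D$. For equal mode sizes and ranks, $\sqrt{DD'}$ equals $nk$ if $d=2$, $nk^{3/2}$ if $d=3$, and $nk^2$ if $d\ge4$. In that case, the third order is the only one in which a power of $k$ is saved.

To our knowledge, earlier guarantees for the TT-rank follow one of two routes. The first passes through completion or completability \cite{AWA,BZ,CLX} and hence uses at least order $nk^2$ samples for $d=3$. The second estimates the singular spaces of the unfoldings \cite{MS,CLCPC}. It runs in polynomial time, but it assumes incoherence and uses $n^{3/2}k$ samples times logarithmic factors. The bound $nk^{3/2}$ improves on both for $1\ll k\ll n$. For example, at $k=\sqrt n$ it gives $n^{7/4}$ instead of $n^2$.

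That the quality of a fit can be cheaper to estimate than the fit itself is known for linear regression \cite{KV} and, for matrices, in spectrum estimation \cite{KO}. Testing in dimension $\Delta$ with error probability $e^{-t}$ has a cost of order $\sqrt{\Delta t}+t$ in Gaussian regression \cite{BHL} and for discrete distributions \cite{DGPP}. Here, this rate is needed under a second-moment assumption only. Moreover, a union bound over all subspaces gives the rank only up to a small fraction of $k$, so a further argument is required to find it exactly.

The rest of the paper has the following structure. Section~\ref{sec:prelim} fixes the notation and lists the known results that are used. In Section~\ref{sec:norm}, an estimator for the norm of a projection of $A$ is constructed. It is applied to the approximation error in Section~\ref{sec:approx} and to the exact rank in Section~\ref{sec:rank}. The lower bounds are proven in Section~\ref{sec:lower}.

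\section{Preliminaries}\label{sec:prelim}
The inner product $\langle X,Y\rangle$ of two tensors is the \emph{mean} of the entries of their entrywise product, and $\|\cdot\|$ is the induced norm. Thus, $\|A\|\le1$. Unfoldings are divided by $\sqrt{n_1\cdots n_d}$, so that their Frobenius norm is $\|X\|$. Likewise, the \emph{normalized} singular values of an $N_1\times N_2$ matrix are its singular values divided by $\sqrt{N_1N_2}$. For $d=3$, the two unfoldings are $X^{\mathrm L}$ and $X^{\mathrm R}$, and $P\cdot X\cdot Q$ is the contraction with matrices in modes 1 and 3.

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, and $[n]:=\{1,\dots,n\}$. The orthogonal projection onto a subspace $L$ is $P_L$, and $L'\ominus L:=L'\cap L^\perp$ for $L\subseteq L'$. The number of eigenvalues of a symmetric matrix $G$ that exceed $s$ is $\nu_s(G)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_d,C_d$ depend only on $d$. If a choice prescribed for an estimator is impossible, it returns an arbitrary answer.

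Besides symmetrization, the contraction principle, and the inequalities of Chernoff, Hoeffding, and McDiarmid \cite{BLM}, the following facts are used.
\begin{itemize}
\item[(F1)] For $0<\eta\le1$, every subset of the unit ball of a $p$-dimensional normed space contains an $\eta$-net with at most $(3/\eta)^p$ points.

\item[(F2)] Let $\zeta_1,\dots,\zeta_q$ be vectors with $\sum_s|\zeta_s^\top v|\le K$ for all unit vectors $v$, and let $\delta>0$. After at most $\delta q$ of them are deleted, the others form a matrix of spectral norm at most $2K/\sqrt{\delta q}$. This follows from the Grothendieck--Pietsch factorization \cite[Sec.~3]{LLV}.

\item[(F3)] Let an $N\times h$ matrix have independent, centered, isotropic rows with sub-Gaussian norm bounded by an absolute constant. With probability at least $1-2e^{-t^2}$, its $h$ singular values are within $C(\sqrt h+t)$ of $\sqrt N$ \cite[Thm.~4.6.1]{Ver}. In particular, if $h\le cN$, they lie in $[\frac34\sqrt N,\frac43\sqrt N]$ with probability at least $1-2e^{-cN}$.

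\item[(F4)] For $\tau>0$, the function $g(G):=I-\tau(G+\tau I)^{-1}$ is monotone on positive semidefinite matrices. By the law of inertia, every subspace that is maximal for inclusion among those on which $g(G)-I/2$ is positive definite has dimension $\nu_\tau(G)$.

\item[(F5)] Consider two sets of instances such that no answer is correct for members of both. Suppose that two priors give these sets probability at least $0.9$, respectively, and that the induced laws of the samples have total variation (TV) distance at most $1/4$. Then no estimator is correct with probability $3/4$ on all these instances, because $2\cdot0.9\cdot\frac34-1>\frac14$.
\end{itemize}
We also use that applying the same randomized map to two laws does not increase their TV distance.

\section{Norm Estimation}\label{sec:norm}
The subspaces considered below can be concentrated on a few entries, so the associated random vectors have heavy tails. The next lemma shows that the norm of their mean can still be estimated at the Gaussian rate. The selection of a subsample with small spectral norm is borrowed from robust mean estimation \cite{DKP,HLZ}. The additional point is that the selected mean is accurate in one unknown direction, even when it is far from the true mean.

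\begin{lemma}\label{lem:norm}
Let $t\ge1$, $0<\delta\le1$, and $m\ge C\delta^{-2}(\sqrt{\Delta t}+t)$. There is an estimator that, given $m$ i.i.d.\ vectors in $\R^\Delta$ with mean $\theta$ and covariance $\preceq I$, returns $|\theta|$ up to an error $\delta$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
After replacing $t$ by $\lceil t\rceil+2$, it suffices to treat integer $t$ and to allow failure probability $3e^{-t}$. Let $q$ be the smallest multiple of $32t$ with $q\ge\sqrt{\Delta t}$. We show that $2q$ vectors $x_1,\dots,x_{2q}$ give an error of at most an absolute constant $C_0$. The lemma follows by applying this to averages of $\lceil C_0^2/\delta^2\rceil$ samples, multiplied by $C_0/\delta$.

Let $\zeta_s:=x_s-\theta$ and $R:=300\sqrt{q+\Delta}$, so that
\begin{equation}\label{eq:Rt}
R\sqrt t\le Cq .
\end{equation}
For $S\subseteq[q]$ and $z\in\R^\Delta$, let $\rho(S,z)$ be the spectral norm of the matrix with columns $x_s-z$, $s\in S$.

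\emph{Selection.} Symmetrization and contraction give
\[
\E\sup_{|v|=1}\sum_{s\le q}|\zeta_s^\top v|\le q+2\sqrt{q\Delta}\le\sqrt{5q(q+\Delta)} .
\]
Let $Z$ be the least number of indices that must be removed from $[q]$ to obtain $\rho(\cdot,\theta)\le R$. By Markov's inequality and (F2), $Z\le q/16$ with probability at least $15/16$. Hence, $\E Z\le q/8$. Changing one vector changes $Z$ by at most one. By McDiarmid's inequality, with probability at least $1-e^{-q/32}\ge1-e^{-t}$, there is therefore a set $S_0$ of size $3q/4$ with $\rho(S_0,\theta)\le R$.

The estimator picks any $S\subseteq[q]$ of size $3q/4$ such that $\rho(S,z)\le R$ for some $z$, and computes the mean $a$ of $(x_s)_{s\in S}$. Since $S\cap S_0$ has at least $q/2$ elements, $\sqrt{q/2}\,|z-\theta|\le2R$. Therefore,
\begin{equation}\label{eq:sel}
\rho(S,\theta)\le4R,\qquad |a-\theta|\le5R/\sqrt q .
\end{equation}

\emph{The direction of $\theta$.} Fix a unit vector $v$ with $\theta=|\theta|v$, and let $z_s:=|\zeta_s^\top v|$. The sum $\sum_{s\le q}\min(tz_s^2/q,1)$ has mean at most $t$. By Chernoff's inequality, it is at most $3t$ with probability at least $1-e^{-t}$. Then at most $3t$ indices have $z_s^2>q/t$, and the other $z_s^2$ sum to at most $3q$. The Cauchy--Schwarz inequality on each group, with \eqref{eq:sel} and \eqref{eq:Rt}, gives
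\[
\sum_{s\in S}z_s\le4R\sqrt{3t}+\sqrt3\,q\le Cq .
\]
Thus, $\big|a^\top\theta-|\theta|^2\big|\le C|\theta|$.

\emph{Validation.} Split the numbers $a^\top x_s$, $q<s\le2q$, into $8t$ equal groups, and let $T$ be a median of the group means. Given $a$, each group mean is within $2|a|\sqrt{8t/q}$ of $a^\top\theta$ with probability at least $3/4$. By Hoeffding's inequality, so is $T$ with probability at least $1-e^{-t}$. By \eqref{eq:Rt} and \eqref{eq:sel}, $|a|\sqrt{t/q}\le|\theta|+C$. Hence, $\big|T-|\theta|^2\big|\le C(|\theta|+1)$. Considering $|\theta|\ge1$ and $|\theta|<1$ separately shows that $\sqrt{\max(T,0)}$ is within a constant of $|\theta|$.
\end{proof}

\begin{proposition}\label{prop:proj}
Let $\cL$ be a finite family of subspaces of $\R^{n_1\times\dots\times n_d}$ of dimension at most $\Delta$, and let $t\ge1$ and $0<\delta\le1$. From $C\delta^{-2}(\sqrt{\Delta t}+t)$ samples, all $\|P_LA\|$, $L\in\cL$, can be estimated up to an error $\delta$ with probability at least $1-|\cL|e^{-t}$.
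\end{proposition}

\begin{proof}
Let $\phi(\omega)$ be the vector of the values at $\omega$ of an orthonormal basis of $L$, so that $\E\,\phi\phi^\top=I$. The mean of $y_s\phi(\omega_s)$ has norm $\|P_LA\|$. Its covariance is $\preceq2I$ because $\E[y_s^2\,|\,\omega_s]\le2$. Rescale, and apply Lemma~\ref{lem:norm} and a union bound.
\end{proof}

\section{Low-Rank Tensor Approximation}\label{sec:approx}
How adequate a rank $0\le r\le k$ is can be measured by the optimal value of the low-rank tensor approximation problem,
\[
e_A(r):=\min_{\rank X\le r}\|A-X\| .
\]
The feasible set is a union of linear spaces, obtained by letting the largest core vary. Only the other cores have to be discretized.

\begin{theorem}\label{thm:profile}
Let $0<\varepsilon\le1$. From
\[
C_d\,\varepsilon^{-2}\log(2/\varepsilon)\sqrt{DD'}
\]
samples, one can obtain numbers $\hat e(r)$ such that, for every $A$ with entries in $[-1,1]$, with probability at least $3/4$,
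\[
e_A(r)-e_A(k)-\varepsilon\le\hat e(r)\le e_A(r)+\varepsilon\quad\text{for all }r\le k .
\]
\end{theorem}

\begin{proof}
Let $D_\mu=D$. Let $\cL(r)$ consist of all spaces $U_{\mu-1}\otimes\R^{n_\mu}\otimes V_\mu$ that arise from chains with $U_0=V_d=\R$,
\[
U_j\subseteq U_{j-1}\otimes\R^{n_j},\qquad V_j\subseteq\R^{n_{j+1}}\otimes V_{j+1},
\]
in which $U_j$ ($1\le j<\mu$) and $V_j$ ($\mu\le j<d$) have dimension at most $r_j$. The union of these spaces is the set of tensors of rank at most $r$ \cite{Ose}. Adding two chains term by term shows that any two members of $\cL(k)$ lie in a common member of $\cL(2k)$.

Consider all pairs $L\subseteq L'$ in $\cL(2k)$. Then $\dim L'\le4D$. Since $k_j\le D'$ for all $j$, there are at most $e^{C_dD'}$ choices for the dimensions in the chains. For each choice, $P_{L'\ominus L}=P_{L'}-P_L$ is determined by $2(d-1)$ isometries with at most $4D'$ entries each, and it is $2$-Lipschitz in each of them for the spectral norm. By (F1), these projections have an $\varepsilon/2$-net of size at most $\exp(C_dD'\log(2/\varepsilon))$.

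Apply Proposition~\ref{prop:proj} to this net with $\delta=\varepsilon/2$, and give each pair the estimate of a nearest net point. Since $\|A\|\le1$, this yields, with the stated number of samples and probability, numbers $\hat N(L,L')$ within $\varepsilon$ of $\|P_{L'\ominus L}A\|$ for all pairs. Define
\[
\hat e(r):=\min_{L\in\cL(r)}\ \max_{L'\in\cL(2k),\,L'\supseteq L}\hat N(L,L') ,
\]
and note that
\[
\|P_{L'\ominus L}A\|^2=\|A-P_LA\|^2-\|A-P_{L'}A\|^2 .
\]
If $L$ contains a best approximation of rank at most $r$, this is at most $e_A(r)^2$, which gives the upper bound. For every $L\in\cL(r)$, some admissible $L'$ contains a best approximation of rank at most $k$. The same quantity is then at least $e_A(r)^2-e_A(k)^2\ge(e_A(r)-e_A(k))^2$, which gives the lower bound.
\end{proof}

\section{Rank Estimation}\label{sec:rank}
Theorem~\ref{thm:exact} is the main upper bound. Let $d=3$, $n_1=n_2=n_3=n$, $0<\gamma\le1$, and $\kappa\ge2$. The class $\cA(k,\gamma,\kappa)$ consists of the tensors with entries in $[-1,1]$ and rank at most $k=(k_1,k_2)$ for which the nonzero singular values of the $\mu$th unfolding lie in
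\[
\big[\gamma/\sqrt{k_\mu},\ \kappa\gamma/\sqrt{k_\mu}\,\big],\qquad\mu=1,2 .
\]
A member of rank $k$ has $\gamma\le\|A\|\le\kappa\gamma$, so $\gamma^2$ plays the role of a signal-to-noise ratio. The parameters $k,\gamma,\kappa$ are known to the estimator. Detecting a single singular value by Theorem~\ref{thm:profile} would need $\varepsilon<\gamma/\sqrt{k_\mu}$ and lose a factor $k_\mu$. The procedure below avoids this loss.

Let $\rank A=(r_1,r_2)$, let $U_*$ be the column space of $A^{\mathrm L}$, and let $V_*$ be the row space of $A^{\mathrm R}$. For a tensor $B$ and a subspace $V\subseteq\R^n$, define
\[
G_B(V):=k_1\gamma^{-2}\,(B\cdot P_V)^{\mathrm L}\big((B\cdot P_V)^{\mathrm L}\big)^\top .
\]
This is the scaled Gram matrix of the contraction used in \cite{VOAV}. It is additive over orthogonal sums in $V$, and
\begin{equation}\label{eq:trace}
\tr\big(P_UG_B(V)\big)=k_1\gamma^{-2}\|P_U\cdot B\cdot P_V\|^2 .
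\end{equation}
Furthermore, the range of $G_A(V)$ lies in $U_*$, and $G_A(\R^n)\succeq P_{U_*}$.

One contraction does not always reveal the rank. For example, $X=e_1^{\otimes3}$ is a stationary rank-one approximation of $A=e_1^{\otimes3}+e_2^{\otimes3}$ at which both contracted residuals vanish, so the identity in \cite[Prop.~2]{VOAV} needs a nondegeneracy assumption. The first auxiliary lemma identifies what is missing. A subspace $V$ is called \emph{aligned} if $|P_{V_*}v|\ge|v|/2$ for all $v\in V$. The same term is used for subspaces $U$ with respect to $U_*$.

\begin{lemma}\label{lem:aligned}
If $V$ is aligned, then $Q_*:=V_*\cap V^\perp$ has dimension $r_2-\dim V\ge0$, and $G_A(V)+G_A(Q_*)\succeq\frac14P_{U_*}$.
\end{lemma}

\begin{proof}
The space $V_*$ is the orthogonal sum of $P_{V_*}V$ and $Q_*$. The map $P_{V_*}:V\to P_{V_*}V$ is a bijection with singular values at least $1/2$, and so is its adjoint, the restriction of $P_V$. This gives the dimension of $Q_*$ and $|P_Vw|^2+|P_{Q_*}w|^2\ge|w|^2/4$ for $w\in V_*$. For every $u\in\R^n$, the rows of the matrix $u^\top\cdot A$ lie in $V_*$. Summing over them gives $G_A(V)+G_A(Q_*)\succeq\frac14G_A(\R^n)$.
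\end{proof}

The second lemma provides the measurements.

\begin{lemma}\label{lem:surrogate}
Let $A\in\cA(k,\gamma,\kappa)$, $p\in[k_1]$, $q\in[n]$, and $0<\eta\le1$. Let $Q$ either be one given $q$-dimensional subspace, in which case $\bar p:=p$, or range over all of them, in which case $\bar p:=p+q$. From
\begin{equation}\label{eq:cost}
\frac{C\log(\kappa/\eta)}{\gamma^2\eta}\cdot\frac{nk_1}{p}\big(\sqrt{pq\bar p}+\bar p\big)
\end{equation}
samples, one can find a tensor $B$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:sur}
\tr\big(P_UG_{B_1}(Q)\big)\le2\tr\big(P_UG_{B_2}(Q)\big)+2\eta p
\end{equation}
for all these $Q$, all $p$-dimensional $U$, and $\{B_1,B_2\}=\{A,B\}$.
\end{lemma}

\begin{proof}
Let $\delta:=\gamma\sqrt{\eta p/k_1}$, and represent $U$ and $Q$ by matrices with orthonormal columns. For $B\in\cA(k,\gamma,\kappa)$, we have $\|B^{\mathrm L}\|_2\le\kappa\gamma/\sqrt{k_1}$. Hence, $\|P_U\cdot B\cdot P_Q\|$ is Lipschitz in each of the two matrices for the spectral norm, with constant $\kappa\gamma\sqrt{p/k_1}$. Passing to a net of mesh $\sqrt\eta/(8\kappa)$ changes it by at most $\delta/4$. By (F1), $(24\kappa/\sqrt\eta)^{n\bar p}$ pairs suffice.

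Apply Proposition~\ref{prop:proj} to the corresponding spaces $U\otimes\R^n\otimes Q$, with error $\delta/4$, $\Delta=npq$, and $t=Cn\bar p\log(\kappa/\eta)$. This takes \eqref{eq:cost} samples. Let $B$ be any member of the class that matches all estimates within $\delta/4$. With probability at least $1-\eta$, $A$ is such a member. Then $\|P_U\cdot A\cdot P_Q\|$ and $\|P_U\cdot B\cdot P_Q\|$ differ by at most $\delta$ for all pairs, and \eqref{eq:trace} gives \eqref{eq:sur}.
\end{proof}

The case in which $Q$ ranges over all subspaces is called a \emph{scan}. The case of a given subspace $W$ and $p=1$ is called a \emph{probe} of $W$. Its result is the positive semidefinite matrix $G_B(W)$, which satisfies
\begin{equation}\label{eq:probe}
\tfrac12G_A(W)-\eta I\preceq G_B(W)\preceq2G_A(W)+2\eta I .
\end{equation}
A probe of $\{0\}$ returns $0$ at no cost.

Each round of the procedure halves a bound on the number of missing directions. Only new directions are probed, so the costs of the rounds are summable. The subspaces are enlarged by means of (F4), which prevents their angles with $U_*$ and $V_*$ from accumulating.

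\begin{theorem}\label{thm:exact}
There is an estimator that uses at most $C\gamma^{-2}m_0\log\kappa$ samples and, for every $A\in\cA(k,\gamma,\kappa)$, returns $\rank A$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Assume $k_2\le k_1$ by symmetry. Let $\tau:=1/200$ and $\eta_*:=\tau/8$, and let $g$ be as in (F4).

\emph{Procedure.} We maintain subspaces $U,V$ and matrices $\hat G,\hat H$, all initially zero. Each step is described for $U$ and $\hat G$. It is also carried out for $V$ and $\hat H$, with the roles of modes 1 and 3 and of $k_1$ and $k_2$ exchanged. In round $j=0,\dots,\lfloor\log_2k_2\rfloor$, set
\begin{gather*}
\beta:=2^{-j},\qquad\eta:=\eta_*/\big(10(j+1)^2\big),\\
p:=\lfloor\beta k_1/4\rfloor+1,\qquad q:=\lfloor\beta k_2\rfloor,
\end{gather*}
and do the following, with fresh samples for each measurement.
\begin{enumerate}
\item Scan with $p,q,\eta$ to obtain $B$. Choose a $q$-dimensional $Q$ that maximizes $\nu_{1/27}(\hat G+G_B(Q))$.
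\item Probe $Q$ and add the result to $\hat G$.
\item Enlarge $U$ to a maximal subspace on which $g(\hat G)-I/2$ is positive definite.
\item When both subspaces have been enlarged, probe $V_{\mathrm{new}}\ominus V_{\mathrm{old}}$ and add the result to $\hat G$.
\end{enumerate}
After the last round, return $(\nu_\tau(\hat G),\dim V)$.

There are six measurements per round, so their values of $\eta$ sum to at most $\eta_*$. With probability at least $1-\eta_*$, all of them succeed. This is assumed from now on.

\emph{Alignment.} Let $\Gamma$ be the sum of $G_A(W)$ over the subspaces $W$ probed so far for $\hat G$. Its range lies in $U_*$, and by \eqref{eq:probe},
\begin{equation}\label{eq:Gamma}
\tfrac12\Gamma-\eta_*I\preceq\hat G\preceq2\Gamma+2\eta_*I .
\end{equation}
Monotonicity gives $g(\hat G)\preceq g(2\Gamma+2\eta_*I)\preceq P_{U_*}+I/4$. Since $\hat G$ only increases, $g(\hat G)-I/2$ stays positive definite on $U$. Hence, Step 3 is well defined, and $U$ is always aligned. The same holds for $V$. Step 4 ensures that $\Gamma\succeq G_A(V)$ before and after each round. At those times, Lemma~\ref{lem:aligned} and \eqref{eq:Gamma} give
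\begin{equation}\label{eq:witness}
\hat G+G_A(Q_*)\succeq\tfrac18P_{U_*}-\eta_*I .
\end{equation}

\emph{Progress.} We show by induction that, at the start of each round,
\begin{equation}\label{eq:deficit}
r_1-\dim U\le\beta k_1,\qquad r_2-\dim V\le\beta k_2 ,
\end{equation}
and that the same holds with $\beta/2$ at its end. For $j=0$, \eqref{eq:deficit} is clear.

In Step 1, for $\{B_1,B_2\}=\{A,B\}$, every $q$-dimensional $Q$, and $s\ge6\eta$, we have
\begin{equation}\label{eq:count}
\nu_{s/3}\big(\hat G+G_{B_2}(Q)\big)\ge\nu_s\big(\hat G+G_{B_1}(Q)\big)-(p-1).
\end{equation}
Indeed, otherwise a dimension count gives a $p$-dimensional subspace on which the Rayleigh quotient of $\hat G+G_{B_1}(Q)$ exceeds $s$ and that of $\hat G+G_{B_2}(Q)$ is at most $s/3$. Taking traces over it and using \eqref{eq:sur} and $\hat G\succeq0$ gives $sp<2sp/3+2\eta p$, a contradiction.

By \eqref{eq:deficit}, $Q_*$ lies in a $q$-dimensional subspace $Q'$, and \eqref{eq:witness} gives $\nu_{1/9}(\hat G+G_A(Q'))\ge r_1$. Apply \eqref{eq:count} to $Q'$ with $s=1/9$, use the maximality of the chosen $Q$, and apply \eqref{eq:count} to $Q$ with $s=1/27$. This yields
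\[
\nu_{1/81}\big(\hat G+G_A(Q)\big)\ge r_1-2(p-1)\ge r_1-\beta k_1/2 .
\]
By \eqref{eq:probe}, the matrix obtained in Step 2 is $\succeq\frac12(\hat G+G_A(Q))-\eta I$. Since $1/162-\eta>\tau$, (F4) shows that $\dim U\ge r_1-\beta k_1/2$ after Step 3. The argument for $V$ is the same.

\emph{Output.} In the last round, $\beta k_2<2$. Thus, at its end, $\dim V=r_2$ and $Q_*=\{0\}$. Then \eqref{eq:witness} gives $\nu_\tau(\hat G)\ge r_1$, and \eqref{eq:Gamma} gives $\nu_\tau(\hat G)\le r_1$.

\emph{Number of samples.} By \eqref{eq:deficit} and $\dim V\le r_2$, each subspace probed for $\hat G$ has dimension at most $\beta k_2$. The procedure is stopped if this bound is violated. For a probe, the second factor in \eqref{eq:cost} is therefore at most $2nk_1\sqrt{\beta k_2}\le2\sqrt\beta\,m_0$. For a scan, $\bar p/p\le4(k_1+k_2)/k_1$, so that factor is at most
\[
2\sqrt\beta\,m_0+4n(k_1+k_2)\le8\sqrt\beta\,m_0 ,
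\]
where $\beta\min(k_1,k_2)\ge1$ was used. The same bounds hold for $\hat H$. The total is at most
\[
C\gamma^{-2}m_0\sum_{j\ge0}2^{-j/2}(j+1)^2\log\big(\kappa(j+1)\big),
\]
which is at most $C\gamma^{-2}m_0\log\kappa$.
\end{proof}

Since $\|A\|\le1$, the upper bounds on the singular values always hold with $\kappa=2\sqrt{k_1+k_2}/\gamma$. Dropping the assumption on the conditioning thus costs one logarithmic factor.

Completion is impossible with this number of samples. Let $k_1=k_2=k$ divide $n$, and let $A(i,j,l)$ be given by $nk^2$ independent uniform signs indexed by $(i\bmod k,\,j,\,l\bmod k)$. By (F3), $A\in\cA((k,k),\frac12,3)$ with probability tending to one as $n\to\infty$. Each sign is sampled with probability at most $m/(nk^2)$. Even without noise, every estimator $\hat A$ therefore satisfies $\E\|\hat A-A\|^2\ge1-m/(nk^2)$. For $m=Cnk^{3/2}$, this is $1-C/\sqrt k$, while the zero tensor has squared error $1$.

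\section{Lower Bounds}\label{sec:lower}
Both lower bounds hide an $N_1\times N_2$ matrix in the tensor. They use the second-moment method \cite{IS} and moment matching, the latter as in the estimation of a support size \cite{WY}.

Let $b,\sigma>0$. The \emph{sign experiment} for a matrix $S$ with entries in $[-1,1]$ consists of $m$ independent uniform positions $\omega$, each with an observation $y=b\zeta+\xi$. Here, $\zeta$ is a fresh random sign with mean $S(\omega)$, and $\xi\sim N(0,\sigma^2)$ is independent of it. If $S$ has entries $\pm1$, these are samples of $bS$ with Gaussian noise. Below, $u_a\in\{\pm1\}^{N_1}$ and $v_a\in\{\pm1\}^{N_2}$ are independent and uniform. With $\circ$ the entrywise product, define $S_0:=u_1v_1^\top$ and
\[
S_1:=\tfrac12\Big(\sum_{a=1}^3u_av_a^\top-(u_1\circ u_2\circ u_3)(v_1\circ v_2\circ v_3)^\top\Big).
\]
The matrix $S_1$ is the entrywise majority of the three matrices $u_av_a^\top$. Thus, both $S_0$ and $S_1$ have entries $\pm1$.

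\begin{lemma}\label{lem:sign}
Suppose that $\vartheta:=2b^2m/(\sigma^2\sqrt{N_1N_2})\le1/32$.

(a) The sign experiments for the random matrices $S_0$ and $S_1$ have TV distance at most $1/7$.

(b) Let $\pi_0,\pi_1$ be laws on $[-1,1]$ whose moments of order less than $2J$ agree. The sign experiments for $su_1v_1^\top$ with $s\sim\pi_0$ and with $s\sim\pi_1$ have TV distance at most $\vartheta^J$.
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the experiment for $S=0$. The likelihood ratio $\Lambda_S$ is the product of $1+S(\omega)\tanh(by/\sigma^2)$ over the observations. Hence,
\begin{equation}\label{eq:second}
\E_0\Lambda_S\Lambda_{S'}=\big(1+\psi\langle S,S'\rangle\big)^m ,
\end{equation}
where $\psi:=\E_0\tanh^2(by/\sigma^2)$. Since $\psi\le1$ and $\psi\le b^2(b^2+\sigma^2)/\sigma^4$, we have $\psi\le2b^2/\sigma^2$.

Let $\rho$ be the product of the means of $N_1$ and of $N_2$ independent uniform signs. Its odd moments vanish. For even $j$, comparison with Gaussian moments and $((j-1)!!)^2\le j!$ give
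\begin{equation}\label{eq:moment}
\E(m\psi\rho)^j/j!\le\vartheta^j .
\end{equation}

(a) For independent copies $S,S'$ of $S_1$, $\langle S,S'\rangle$ is the average of 16 variables that are each distributed as $4\rho$. By \eqref{eq:second}, Jensen's inequality, and \eqref{eq:moment}, the $\chi^2$-divergence from the experiment for $S=0$ is at most
\[
\E e^{4m\psi\rho}-1\le\sum_{i\ge1}(4\vartheta)^{2i}\le1/63 .
\]
The same bound holds for $S_0$. Since a TV distance is at most $\frac12\sqrt{\chi^2}$, the triangle inequality gives the claim.

(b) The likelihood ratio, averaged over $u_1,v_1$, is a polynomial $\sum_js^j\Lambda_j$. Comparing coefficients in \eqref{eq:second} gives $\E_0\Lambda_j^2=\binom mj\psi^j\E\rho^j$. This vanishes for odd $j$ and is at most $\vartheta^j$ for even $j$. The terms with $j<2J$ cancel between $\pi_0$ and $\pi_1$, so the TV distance is at most $\frac12\sum_{i\ge J}\vartheta^i\le\vartheta^J$.
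\end{proof}

Part (a) shows that, for fixed $\kappa\ge C$, Theorem~\ref{thm:exact} is optimal up to a constant factor. Without noise, at $\gamma=c/\sqrt{\log n}$, it is optimal up to a factor $\log n$.

\begin{theorem}\label{thm:exactlow}
Let $n\ge C$, $\kappa\ge C$, $\gamma\le c$, and $\max(k_1,k_2)\ge8$. Suppose that an estimator returns $\rank A$ from $m$ samples with probability at least $3/4$ for every $A\in\cA(k,\gamma,\kappa)$.

(a) If the noise is standard Gaussian, then $m\ge c\gamma^{-2}m_0$.

(b) If there is no noise, $\max(k_1,k_2)\ge C\log n$, and $\gamma\le c/\sqrt{\log n}$, then $m\ge cm_0$.
\end{theorem}

\begin{proof}
Assume $k_1\ge k_2$, so that $m_0$ is within a factor $\sqrt2$ of $nk_1\sqrt{k_2}$. Let $N$ and $h_\mu$ be the largest powers of two that do not exceed $n/2$ and $\max(1,k_\mu/4)$, respectively. Let $H$ be a Hadamard matrix of order $N$. For $i,j,l\in[N]$, let $\bar i\in[h_1]$ and $\bar l\in[h_2]$ be the residues of $i$ and $l$. Given a matrix $M$ of size $N\times Nh_2$, define
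\begin{align*}
A(i,j,l)&:=8\gamma\,H(\bar i,j)H(\bar l,j),\\
A(N+i,N+j,l)&:=M\big(i,(j,\bar l)\big),
\end{align*}
and let all other entries be zero. Samples of $A$ can be simulated from as many samples of $M$.

Let $\alpha:=(N/n)^{3/2}\in[1/8,1]$. The unfolding $A^{\mathrm L}$ consists of two blocks with disjoint rows and columns. Its nonzero singular values are $8\alpha\gamma/\sqrt{h_1}$, repeated $h_1$ times, and $\alpha$ times the nonzero normalized singular values of $M$. The rows of $A^{\mathrm R}$ lie in a space of dimension $h_2$. On that space, the first block contributes $64\alpha^2\gamma^2I/h_2$ to $(A^{\mathrm R})^\top A^{\mathrm R}$. Hence, $A^{\mathrm R}$ has exactly $h_2$ nonzero singular values, all at least $\gamma/\sqrt{k_2}$. Set $b:=32\gamma/\sqrt{k_1}$.

(a) Take $M=bS_0$ or $M=bS_1$. By (F3), applied to the two factors, with probability at least $0.9$ the matrix $M$ has rank $1$ or $4$, respectively, and its nonzero normalized singular values lie in $[b/4,2b]$. The second block adds at most $b\le32\gamma/\sqrt{k_2}$ to $\|A^{\mathrm R}\|_2$. Thus, $A\in\cA(k,\gamma,\kappa)$, and $r_1$ equals $h_1+1$ or $h_1+4$. By Lemma~\ref{lem:sign}(a) with $\sigma=1$ and (F5), $2b^2m/(N\sqrt{h_2})>1/32$, which is the claim.

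(b) The noise is replaced by a low-rank term. Let $h:=\lfloor c_0k_1\rfloor$ for a small absolute constant $c_0\le1/4$. Let $X\in\R^{N\times h}$ and $Y\in\R^{Nh_2\times h}$ be standard Gaussian, and take $M=b(S+XY^\top)$ with $S=S_0$ or $S=S_1$. By (F3) and Gaussian tail bounds, the following hold with probability at least $0.9$.
\begin{itemize}
\item The matrix $M$ has rank $h+1$ or $h+4$, and its nonzero normalized singular values lie in $[b/4,2b]$.
\item Its entries are bounded by $Cb\sqrt{h\log n}\le1$.
\item With $\tilde Y$ the rearrangement of $Y$ into an $Nh\times h_2$ matrix, the term $bXY^\top$ adds at most $b\|X\|_2\|\tilde Y\|_2/(N\sqrt{h_2})\le C\gamma/\sqrt{k_2}$ to $\|A^{\mathrm R}\|_2$.
\end{itemize}
Since $h_1+h+4\le k_1$, again $A\in\cA(k,\gamma,\kappa)$, with two different ranks.

Suppose that $m\le cm_0$. The expected number of samples in a column of $M$ is at most $Cck_1$. Fix a small constant $c_1$, and take $c$ small enough. Since $k_1\ge C\log n$, Chernoff's inequality, (F3), and a union bound show that the following event has probability at least $0.95$: for every column, the set $T$ of its sampled rows has at most $c_1h$ elements, and the corresponding rows of $X$ satisfy $X_TX_T^\top\succeq hI/2$.

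Condition on $X$ and on the positions, in this event. The sampled entries of $bXY^\top$ are independent across columns, with law $N(0,b^2X_TX_T^\top)$ in each column. This is the law of white noise of variance $\sigma^2:=b^2h/2$ plus an independent Gaussian vector. The exact samples of $M$ can therefore be simulated from the sign experiment for $S$: keep the first observation of each entry, add that Gaussian vector, and copy the result to repeated positions. Here, $\vartheta=4m/(hN\sqrt{h_2})\le1/32$ for small $c$. The TV distance is at most $1/7+0.05<1/4$, which contradicts (F5).
\end{proof}

Part (b) of Lemma~\ref{lem:sign} shows that Theorem~\ref{thm:profile} is optimal up to logarithmic factors, wherever the two largest cores are located.

\begin{theorem}\label{thm:profilelow}
Let $0<\varepsilon\le c_d/\log^2(2n_1\cdots n_d)$. Suppose that, for every $A$ with entries in $[-1,1]$ and rank at most $k$, and for every noise satisfying \eqref{eq:model}, an estimator finds all $e_A(r)$, $r\le k$, within $\varepsilon$ from $m$ samples with probability at least $3/4$. Then
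\[
m\ge c_d\,\varepsilon^{-2}\sqrt{DD'}\big/\log^3(2\max\nolimits_jk_j).
\]
\end{theorem}

\begin{proof}
\emph{Embedding.} Let $\mu<\mu'$ be the positions of the two largest cores, and let $\lambda$ minimize $k_j$ over $\mu\le j<\mu'$. Define $\tilde k_j:=\min(k_j,\dots,k_{\mu-1})$ for $0\le j<\mu$ and $\tilde k_j:=\min(k_\mu,\dots,k_j)$ for $\mu\le j\le\lambda$. Set
\[
w_j:=\begin{cases}\lfloor\tilde k_j/\tilde k_{j-1}\rfloor&\text{if }1\le j<\mu,\\ n_\mu&\text{if }j=\mu,\\ \lfloor\tilde k_{j-1}/\tilde k_j\rfloor&\text{if }\mu<j\le\lambda .\end{cases}
\]
The standing assumption on $k$ gives $1\le w_j\le n_j$. By telescoping,
\begin{equation}\label{eq:route}
\begin{aligned}
w_1\cdots w_j&\le k_j&&\text{for }j<\mu,\\
w_{j+1}\cdots w_\lambda\,k_\lambda&\le k_j&&\text{for }\mu\le j\le\lambda,
\end{aligned}
\end{equation}
and $N_1:=w_1\cdots w_\lambda\ge2^{-d}D_\mu/k_\lambda\ge2^{-d}k_\lambda$. Define $w_{\lambda+1},\dots,w_d$ and their product $N_2$ in the mirrored way, using core $\mu'$. Then $N_2\ge2^{-d}k_\lambda$ and
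\begin{equation}\label{eq:size}
k_\lambda\sqrt{N_1N_2}\ge2^{-d}\sqrt{DD'} .
\end{equation}

Reshape an $N_1\times N_2$ matrix $M$ into a $w_1\times\dots\times w_d$ tensor. Repeat each slice in mode $j$ exactly $\lfloor n_j/w_j\rfloor$ times, and pad with zeros to obtain $A$. If $\rank M\le k_\lambda$, the left-hand sides of \eqref{eq:route} and of its mirrored version bound the ranks of the unfoldings, so $\rank A\le k$. The singular values of the $\lambda$th unfolding are the normalized singular values of $M$ times a factor in $[2^{-d/2},1]$. Samples of $A$ can be simulated from samples of $M$.

\emph{Priors.} Let $h:=\lfloor c_02^{-d}k_\lambda\rfloor$ for a small absolute constant $c_0$. If this is below a large absolute constant, let $h:=1$ instead. In both cases, $c_dk_\lambda\le h\le k_\lambda$. Let $J:=\lceil\log_2(2h)\rceil$, and let $T+J$ be binomial with parameters $2J$ and $1/2$. Let $\pi_0$ and $\pi_1$ be the laws of $T/J$ given that $T$ is even and odd, respectively. Their moments of order less than $2J$ agree, because a finite difference of order $2J$ annihilates polynomials of lower degree. Moreover, $\pi_0(\{0\})=2\binom{2J}J4^{-J}\ge J^{-1/2}$, whereas $|s|\ge1/J$ under $\pi_1$. Take
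\[
M:=b\sum_{a=1}^hs_au_av_a^\top,\qquad b^2:=2^{d+8}\varepsilon^2J^{5/2}/h ,
\]
where the $s_a$ are i.i.d.\ with law $\pi_0$ or $\pi_1$. By Hoeffding's inequality and the bound on $\varepsilon$, all entries lie in $[-1,1]$ with probability at least $0.95$, and $b^2h\le1/2$.

Let $z:=\lceil h/(2\sqrt J)\rceil$, and let $r$ equal $k$ except that $r_\lambda:=h-z$. The next two statements hold surely if $h=1$. Otherwise, they hold with probability at least $0.95$, by Chernoff's inequality and (F3). Under $\pi_0$, at least $z$ of the $s_a$ vanish, so $e_A(r)=0$. Under $\pi_1$, $M$ has $h$ normalized singular values that are at least $b/(4J)$, so
\[
e_A(r)^2\ge2^{-d}zb^2/(16J^2)\ge8\varepsilon^2 .
\]
No answer is correct in both cases.

\emph{Indistinguishability.} At position $(i,j)$ of $M$, let the observation be $b\sum_a\zeta_a+\xi$. Here, the $\zeta_a$ are fresh independent signs with means $s_au_a(i)v_a(j)$, and $\xi\sim N(0,1/2)$. The observation has mean $M(i,j)$ and variance at most $b^2h+1/2\le1$, so \eqref{eq:model} holds.

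Change the laws of $s_1,\dots,s_h$ from $\pi_0$ to $\pi_1$ one at a time. In step $a$, the data are obtained from the sign experiment for $s_au_av_a^\top$ by adding the other terms, which are generated in the same way on both sides. If $\vartheta=4b^2m/\sqrt{N_1N_2}\le1/32$, Lemma~\ref{lem:sign}(b) bounds the total TV distance by $h\,32^{-J}<1/4$, which contradicts (F5). Hence, $m>\sqrt{N_1N_2}/(128b^2)$. The claim follows from $h\ge c_dk_\lambda$ and \eqref{eq:size}.
\end{proof}

\section{Conclusion}
Theorems~\ref{thm:exact} and~\ref{thm:exactlow} determine, up to a constant factor, the number of noisy entries needed to find the TT-rank of a well-conditioned cubic third-order tensor. The optimum is attained by contracting with estimated outer factors, as proposed in \cite{VOAV}, combined with a search for the directions that these contractions miss. Theorems~\ref{thm:profile} and~\ref{thm:profilelow} explain the exponent $3/2$: in every order, the cost of choosing the rank is the geometric mean of the sizes of the two largest cores, up to logarithmic factors.

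The estimators search over nets of exponential size. For bounded ranks, the evidence in \cite{BM} suggests that polynomial-time methods need about $n^{3/2}$ noisy samples. The optimal number of samples for such methods at growing rank, and a sharp result for the exact rank when $d\ge4$, are not settled here.

\end{document}
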